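\documentclass[10pt,conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ls}{\log^{\ast}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Order-Optimal Latency-Redundancy Tradeoff\\ in Read-Write Quorum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replicated data stays consistent when the servers that answer any read overlap those that applied any write.
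We ask how small latency can be, over all such quorum systems and all non-anticipating scheduling policies.
Arrivals are Poisson, service is preemptive with independent exponential or shifted exponential times, and communication is instantaneous.
Read and write loads $\rho_r,\rho_w$ require at least $4\rho_r\rho_w$ servers, and we call $\kappa=n/(4\rho_r\rho_w)$ the redundancy of an $n$-server system.
For large $n$, redundancy bounded away from one, and both loads at least $(\ln n)^{60}$, we determine the optimal sum of normalized mean latencies up to constant factors.
With $L=\ls n-\ls\kappa$, it is $\Theta(\ln(2+L))$ for exponential service and $\Theta(1+L)$ for a fixed positive shift.
Thus, at constant redundancy and with exponential service, the logarithmic latency of fork-join replication can be lowered to $\Theta(\ln\ls n)$, and no further.
We also determine the tradeoff between read and write latency in this regime.
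Finally, when servers fail independently with a fixed probability below one half, we show that finding a live quorum at order-optimal load takes $(1+o(1))\ls n$ rounds.
\end{abstract}

\section{Introduction}
A file that is read and written at high rates has to be spread over many servers.
Its copies stay consistent if every read consults some server that has applied the latest completed write.
The standard way to guarantee this is a \emph{quorum system}.
Each request waits for one of certain designated sets of servers, and every set designated for reads meets every set designated for writes.
The primary-secondary architecture is the extreme case, where a read waits for one server and a write waits for all of them.

Ramanathan, Gautam, Srinivasan, and Parag~\cite{RGSP} studied that architecture as a queueing system.
Adding servers shortens the read queues, but a write must wait for the slowest of $n$ servers, which takes time of order $\ln n$.
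They left the optimal redundancy for other architectures as an open direction.
The familiar alternatives do not remove the difficulty.
On a square grid, where a read waits for a row and a write waits for a column, throughput has the best possible order $\sqrt n$, and both latencies have order $\ln n$.
Majority quorums have bounded latency, but their throughput does not grow with $n$.
Can any quorum system have both the best order of throughput and bounded latency?

We show that none can, and that one can come very close.
With exponential service, the optimal latency at this throughput is of order $\ln\ls n$.
Here $\ls z$ is the number of times the natural logarithm must be applied to $z$ to get a value of at most one.

This rate is a balance between two costs.
A request can stop waiting for the slowest fraction $\alpha$ of its servers after time of order $\ln(1/\alpha)$.
It must then repair the gaps, so that quorums still intersect.
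We design quorums for which a repair needs replies from just over a fraction $\alpha$ of a test set, and this takes time of order $\alpha$.
Repairs can also fail, and about $\ls n$ attempts on rapidly growing test sets are needed.
Minimizing $\ln(1/\alpha)+\alpha\ls n$ gives $\ln\ls n$.
Our lower bound shows that every architecture is subject to the same balance.

\subsection{Related Work}
The logarithmic latency of fork-join queues goes back to~\cite{NT,BMS}.
Redundant requests are analyzed in~\cite{JLS,SLR}, and delayed duplicates, or hedged requests, are described in~\cite{DB}.
The time to collect a threshold quorum with retries is studied in~\cite{MR}.
These works, like~\cite{RGSP}, fix the rule by which a request completes, whereas we optimize over it.

Read-write quorums appear in~\cite{Gifford}, and grid quorums in~\cite{CAA}.
Naor and Wool~\cite{NWool} showed that the busiest server of a quorum system sees at least a fraction $n^{-1/2}$ of the requests.
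The authors of~\cite{WCHHS} optimize capacity and latency with fixed server delays, and leave the effect of load on delay to future work.

The results closest to ours concern a single request that searches for a live quorum under independent server failures, with no queueing.
Naor and Wieder~\cite{NWieder} showed that a non-adaptive search in a load-optimal system needs $\Omega(\sqrt n\log n)$ queries, and gave an adaptive search with $O(\sqrt n)$ queries.
Nadav and Naor~\cite{NN} achieved $O(\sqrt n)$ queries in $O(\log\log n)$ rounds.
We know of no better upper bound on the number of rounds, and of no earlier lower bound that grows with $n$.

We borrow three tools.
The lower bound adapts the revealment inequality of Schramm and Steif~\cite{SS}, following its extension by Gross~\cite{Gross} to partially revealed bits.
The construction uses attempts of tower-like growth, as in parallel load balancing~\cite{LW}, and the polynomial set systems of Kautz and Singleton~\cite{KS}.

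\subsection{Main contribution}
We optimize over all quorum systems and all non-anticipating preemptive policies, for Poisson arrivals and independent exponential or shifted exponential service.
We write $T_r,T_w$ for the normalized mean latencies, $\sigma_r,\sigma_w$ for the normalized shifts, which are bounded, and $L=\ls n-\ls\kappa$ at redundancy $\kappa$.
Items (i)--(iii) are stated for large $n$, redundancy $\kappa\ge1+\varepsilon$, and both loads at least $(\ln n)^{60}$.

\begin{enumerate}[(i)]
\item Every architecture has $1+T_w=\Omega((\sigma_w+e^{-4T_r})L)$, and likewise with reads and writes exchanged (Theorem~\ref{thm:lower}).
This holds even for a central scheduler that sees all queues and cancels tasks instantly.

\item We construct a two-parameter family of architectures, the \emph{hedged grids}, that matches these bounds with all queueing delays included (Theorem~\ref{thm:upper}).
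It works for every fixed $\varepsilon>0$, that is, arbitrarily close to the least number of servers that can carry the load.

\item Consequently, the optimal value of $T_r+T_w$ is $\Theta(\ln(2+L)+(\sigma_r+\sigma_w)L)$.
Further, any architecture is matched in both latencies by some hedged grid, up to multiplicative and additive constants (Theorem~\ref{thm:main}).

\item When the read load is proportional to $n$, we show that every architecture has $T_w=\Omega(\ln n)$ (Proposition~\ref{prop:rare}).
In that regime, the logarithm found in~\cite{RGSP} is unavoidable.

\item Suppose that servers fail independently with a fixed probability in $(0,1/2)$, and that each may be queried with probability $O(n^{-1/2})$.
The optimal number of rounds to find a live quorum is then $(1+o(1))\ls n$ (Theorem~\ref{thm:rounds}).
\end{enumerate}

\section{System model}
A single file is stored on the servers $[n]\triangleq\{1,\dots,n\}$, each working at unit speed.
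As in~\cite{RGSP}, communication delays are ignored.

\subsection{Arrivals of read/write requests}
The system starts empty.
Reads and writes arrive as independent Poisson processes with positive rates $\lambda_r$ and $\lambda_w$.

\subsection{Execution of read/write requests}
Each request has one potential task at each server.
A read task requires $(\sigma_r+E)/\mu_r$ units of work, and a write task requires $(\sigma_w+E)/\mu_w$.
The variables $E$ are $\Exp(1)$, independent across tasks and of the arrivals.
The shifts $\sigma_r,\sigma_w$ lie in $[0,\bar\sigma]$ for a fixed constant $\bar\sigma$.
Zero shifts give the memoryless model analyzed in~\cite{RGSP}, and positive shifts give one of the distributions fitted to measurements there.

\subsection{Completion of read/write requests}
A quorum system is a pair $(\cR,\cW)$ of nonempty families of subsets of $[n]$, both closed under taking supersets, such that
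\[
R\cap W\ne\emptyset\qquad\text{for all }R\in\cR,\ W\in\cW.
\]
A read completes as soon as the set of servers that have finished its task belongs to $\cR$.
A write completes as soon as the corresponding set belongs to $\cW$.

\subsection{Scheduling}
A policy divides the speed of each server among the unfinished tasks of requests that have arrived.
Its decisions may depend on time, on its own randomness, and on all past arrivals and task completions at all servers.
It does not know requirements in advance.
It may idle, preempt and resume, drop tasks, or continue the tasks of a completed request.
An \emph{architecture} is a quorum system together with a policy.
Both priority systems of~\cite{RGSP} are architectures in this sense.
Protocols that merge several requests into one task, or replace quorum intersection by timed leases, are outside the model.

\subsection{Performance Metric}
We define the read and write loads and the \emph{redundancy} by
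\[
\rho_r\triangleq\frac{\lambda_r(1+\sigma_r)}{\mu_r},\qquad
\rho_w\triangleq\frac{\lambda_w(1+\sigma_w)}{\mu_w},\qquad
\kappa\triangleq\frac{n}{4\rho_r\rho_w}.
\]
We will see that finite latency requires $\kappa\ge1$.
If the $i$th read completes $\ell_i$ time units after it arrives, the normalized mean read latency is
\[
T_r\triangleq\mu_r\limsup_{N\to\infty}\frac1N\sum_{i=1}^N\E\ell_i .
\]
We define $T_w$ in the same way.
When the two loads are comparable, Little's law makes $\rho_r(T_r+T_w)$ comparable to the mean number of requests in a stationary system, which is the metric of~\cite{RGSP}.

\begin{prob}\label{prob:main}
For given $n$ and given arrival and service parameters, find $T^\ast\triangleq\inf(T_r+T_w)$ over all architectures, and describe the achievable pairs $(T_r,T_w)$.
\end{prob}

The letters $c,C$ denote positive constants that may change from line to line, and $X\lesssim Y$ means $X\le CY$.
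They depend only on $\bar\sigma$ and, from Section~\ref{sec:upper} on, on $\varepsilon$.
We often use that $\ls(yz)\le\max\{\ls y,\ls z\}+C$.

\section{Background}
We first reduce an architecture to the experience of a single request.
We then record some consequences of quorum intersection, and a correlation inequality.

\subsection{A tagged request as a probe}
A \emph{probe} consists of requirements $(S_x:x\in[n])$, an independent random seed, and a rule that assigns a service rate in $[0,1]$ to each unfinished server.
The rates are functions of time, the seed, and the identities and times of earlier completions.
We write $u_x(s)$ for the work done at $x$ by time $s$, and $x$ finishes when this reaches $S_x$.
The \emph{transcript} at time $s$ is the seed together with the completions up to $s$.

Tag one of the first $N$ reads uniformly at random, start the clock at its arrival, and multiply time and work by $\mu_r$.
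This gives a probe whose requirements are independent copies of $\sigma_r+\Exp(1)$.
Its seed comprises the tag, all arrival times, the randomness of the policy, and the requirements of all other requests.
Tagging a write gives a write probe.

We use two elementary properties of probes.
First, given the seed, a transcript at time $s$ constrains each requirement separately.
It says that $S_x=u_x(s)$ if $x$ has finished, and that $S_x>u_x(s)$ otherwise.
Second, until the first completion in a set $A$, the probe runs exactly as it would if $S_x=\infty$ for all $x\in A$.

In particular, $u_x(s)=\min\{S_x,u\}$ for some $u$ independent of $S_x$, and $x$ finishes if and only if $S_x\le u$.
For $S=\sigma+\Exp(1)$ and constant $u$, we have $\E\min\{S,u\}\ge(1+\sigma)P(S\le u)$.
Hence
\begin{equation}\label{eq:work}
(1+\sigma)P(x\text{ finishes by time }s)\le\E u_x(s).
\end{equation}

\subsection{Bounds using quorum intersection}
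Define
\[
t_r\triangleq4T_r+1,\qquad t_w\triangleq4T_w+1,\qquad
w_r\triangleq\frac{2+\bar\sigma}{\rho_r},\qquad w_w\triangleq\frac{2+\bar\sigma}{\rho_w}.
\]

\begin{prop}\label{prop:basic}
Every architecture with finite $T_r,T_w$ has the following properties.
\begin{enumerate}[(a)]
\item There is a read probe that finishes a read quorum by time $t_r$ with probability at least $3/4$, and has $\E u_x(t_r)\le w_r$ for all $x$.
The same holds for writes, with $t_w$ and $w_w$.
\item $\kappa\ge1$.
\item $T_r+T_w\ge\ln2$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) Tag one of the first $N$ reads.
For large $N$, the probability bound follows from Markov's inequality.
Consider the work that server $x$ gives to these reads within $t_r/\mu_r$ of their arrivals.
It is at most the $N$th arrival time plus $t_r/\mu_r$.
Thus $\E u_x(t_r)\le\mu_r/\lambda_r+t_r/N\le w_r$ for large $N$.

(b) We follow the load argument of~\cite{NWool}.
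Fix $t>0$, and tag one of the first $\lceil\lambda_rH\rceil$ reads and one of the first $\lceil\lambda_wH\rceil$ writes.
Let $f_r(x),f_w(x)$ be the probabilities that these probes finish at $x$ by time $t$.
The last of these requests arrives at mean time $H+o(H)$ as $H\to\infty$.
Counting work as in (a) and using Eq.~\eqref{eq:work}, we get $\rho_rf_r(x)+\rho_wf_w(x)\le1+o(1)$.
By the inequality of arithmetic and geometric means, $\sum_xf_r(x)f_w(x)\le\kappa+o(1)$.
Now run the two probes independently.
If both finish quorums, they share a finished server.
The sum is therefore at least $1-(T_r+T_w+o(1))/t$.
Let $H\to\infty$ and then $t\to\infty$.

(c) The servers at which a given request has $E<\ln2$ form a uniformly random subset $X$ of $[n]$.
The normalized latency of the request is at least $\ln 2$ unless $X$ is a quorum of its type.
Since $X$ and $[n]\setminus X$ are disjoint and have the same law, $P(X\in\cR)+P(X\in\cW)\le1$.
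\end{proof}

The next bound is a packing argument in the spirit of~\cite{NWieder}.

\begin{prop}\label{prop:rare}
Every architecture with finite $T_r,T_w$ has
$T_w\ge\dfrac{c}{\kappa\rho_w}\ln\dfrac{c\rho_r}{\kappa\rho_w}$.
\end{prop}
\begin{proof}
Let $Q$ be the set finished by the read probe by time $t_r$, and let $k\triangleq4nw_r$.
By Eq.~\eqref{eq:work}, $P(x\in Q)\le w_r$ for all $x$.
So, with probability at least $1/2$, the set $Q$ is a read quorum of size at most $k$.
Take a maximal family of disjoint read quorums of size at most $k$, with $M$ members.
Its union meets every such quorum, and hence $Mkw_r\ge1/2$.
A write must finish at some server of each member.
Its latency is thus stochastically at least the maximum of $M$ independent exponentials of rate $k$, whose mean exceeds $(\ln M)/k$.
The result follows since $k=16(2+\bar\sigma)\kappa\rho_w$.
\end{proof}

\begin{rem}\label{rem:rare}
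If $\rho_r$ is proportional to $n$, then $\kappa\rho_w$ is constant, and $T_w=\Omega(\ln n)$.
More generally, at constant redundancy with $1\le\rho_w\le\sqrt{\ln n}$, we get $T_w=\Omega(\sqrt{\ln n})$.
Some polylogarithmic lower bound on the smaller load is therefore needed in our main theorem.
\end{rem}

\subsection{Correlation between probes}
A \emph{marked experiment} has i.i.d.\ Bernoulli marks $(b_x:x\in[n])$ with mean $q\in(0,1/2]$, and one or two probes that run for a fixed time with independent seeds.
Given the marks, all requirements are independent, and the law of a requirement at $x$ depends only on $b_x$.
Unconditionally, each requirement is distributed as $\sigma+\Exp(1)$ for some $\sigma\ge0$.
If the expected total work at every server is at most $w$, we say that the experiment has \emph{revealment} $\delta\triangleq3w/q$.

\begin{prop}\label{prop:corr}
Consider two marked experiments with marks $b,b'$ and revealments $\delta,\delta'$.
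Suppose that the pairs $(b_x,b'_x)$ are i.i.d.\ with correlation coefficient $\varrho\in[0,1/2]$.
Suppose also that, given all marks, the experiments are independent and each depends only on its own marks.
Then, for events $A$ and $B$ determined by the transcripts of the first and second experiment respectively,
\[
P(A\cap B)\le P(A)P(B)+2\sqrt{\delta\delta'P(A)P(B)}.
\]
\end{prop}
\begin{proof}
Let $\chi_x\triangleq(b_x-q)/\sqrt{q(1-q)}$ and $\chi_U\triangleq\prod_{x\in U}\chi_x$.
Put $a_U\triangleq\E[\mathbf 1_A\chi_U]$ and $F_d\triangleq\sum_{|U|=d}a_U^2$.
Following~\cite{SS,Gross}, we first show that
\begin{equation}\label{eq:SS}
F_d\le d\,\delta\,P(A),\qquad d\ge1.
\end{equation}
Let $\cF$ be generated by the transcripts of the first experiment.
Transcripts constrain each requirement separately, so the marks remain independent given $\cF$.
Let $v_x\triangleq\Var(\chi_x\mid\cF)$, and let $u_x$ be the total work done at $x$.

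Suppose that no probe has finished at $x$.
Let $l_0,l_1$ be the probabilities that the requirements at $x$ exceed the observed amounts of work, under marks $0$ and $1$.
Each mark has probability at least $q$, and $P(\sigma+\Exp(1)\le u)\le u$.
Hence $l_0,l_1\ge1-u_x/q$.
By Bayes' rule,
\[
v_x=\frac{l_0l_1}{(ql_1+(1-q)l_0)^2}\ge l_0l_1\ge1-\frac{2u_x}{q}.
\]
By Eq.~\eqref{eq:work}, some probe finishes at $x$ with probability at most $w$.
It follows that $\E(1-v_x)^+\le w+2w/q\le\delta$.

Expand $h\triangleq\sum_{|U|=d}a_U\chi_U$ in products of the variables $\chi_x-\E[\chi_x\mid\cF]$.
These products are orthogonal given $\cF$.
The constant term is $\E[h\mid\cF]$, and the coefficients of degree $d$ are still $a_U$.
Therefore
\[
\E[h^2\mid\cF]\ge\E[h\mid\cF]^2+\sum_{|U|=d}a_U^2\prod_{x\in U}v_x .
\]
Since $\E h^2=F_d$ and $1-\prod_{x\in U}v_x\le\sum_{x\in U}(1-v_x)^+$, we obtain $\E\big[\E[h\mid\cF]^2\big]\le d\delta F_d$.
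By Cauchy--Schwarz, $F_d=\E\big[\mathbf 1_A\E[h\mid\cF]\big]\le\sqrt{P(A)\,d\delta F_d}$, which proves Eq.~\eqref{eq:SS}.

Define $a'_U,F'_d$ in the same way from $B$ and $b'$.
Expanding $P(A\mid b)$ and $P(B\mid b')$ in the two orthonormal bases gives
\[
P(A\cap B)=\sum_U\varrho^{|U|}a_Ua'_U\le P(A)P(B)+\sum_{d\ge1}2^{-d}\sqrt{F_dF'_d}.
\]
The result follows from Eq.~\eqref{eq:SS} and $\sum_{d\ge1}d2^{-d}=2$.
\end{proof}

\section{Lower bound for all architectures}\label{sec:lower}
A write cannot complete while some read quorum has no finished server.
We say that such a quorum is \emph{stalled}.
A write can afford to devote extra work to a particular quorum only after it has evidence of a stall, since there are many quorums and little spare capacity.
If new work takes time $\theta$ to produce any evidence, then the evidence can grow by only one exponentiation in each interval of length about $\theta$.
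We first make this precise, and then show how to obtain a positive $\theta$ even for memoryless service.

\subsection{Stalled quorums}
Consider a write probe, random sets $Q,Q'\subseteq[n]$, a random element $\eta$, and a number $\theta\ge0$, with the following properties.
\begin{enumerate}[(H1)]
\item Given $\eta$, the sets $Q,Q'$, the seed, and the requirements $S_x$ are mutually independent, and $Q,Q'$ have the same law.
Further, given $\eta$, the variable $S_x-\theta$ is $\Exp(1)$ for every $x$ that can belong to $Q$.
\item There are times $0=t_0<\dots<t_m=t$ and sets $G_0\subseteq\dots\subseteq G_{m-1}\subseteq G$.
Each $G_i$ is determined by the transcript at $t_i$, and in every run $u_x(t_{i+1})\le\theta$ for all $x\notin G_i$.
\item $P(Q\in\cR)\ge3/4$, and the probe finishes a write quorum by time $t$ with probability at least $3/4$.
\end{enumerate}

\begin{prop}\label{prop:stall}
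Assume (H1)--(H3).
If $\E|Q\cap G|\le K$ and $\E|Q\cap Q'\cap G|\le\beta$, where $tK\ge1$ and $\beta>0$, then
\[
\ls(1/\beta)\le m+\ls(36mtK).
\]
\end{prop}
\begin{proof}
For a set $A$, let $V_A(s)\triangleq\sum_{x\in A}(u_x(s)-\theta)^+$, and let $I_A(s)$ indicate that no server of $A$ has finished by time $s$.
Let $\tilde P$ be the law obtained by setting $S_x=\infty$ for $x\in Q$.
Fix $\eta$, $Q$, the seed, and the requirements outside $Q$.
The true run has $I_Q(s)=1$ exactly when each $S_x$ with $x\in Q$ exceeds the work done at $x$ in the modified run.
This has probability $e^{-V_Q(s)}$, with $V_Q$ computed in the modified run, and the two runs then agree up to time $s$.
Hence, for any nonnegative function $\Phi$ of $\eta$, $Q$, and the transcript at $s$,
\begin{equation}\label{eq:tilt}
\tilde\E\,\Phi=\E\big[\Phi\,I_Q(s)e^{V_Q(s)}\big].
\end{equation}
The same argument shows that $\E[I_{Q\cup Q'}(t)e^{V_{Q\cup Q'}(t)}]=1$.

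\textbf{(a) Growth of evidence:}
Let $K_0\triangleq0$ and $K_{i+1}\triangleq12mtKe^{K_i}$.
By (H2), $V_Q(t_{i+1})\le t|Q\cap G_i|$.
Applying Eq.~\eqref{eq:tilt} at time $t_i$ and then Markov's inequality,
\[
\tilde P\big(V_Q(t_i)\le K_i,\ V_Q(t_{i+1})>K_{i+1}\big)
\le e^{K_i}P\big(t|Q\cap G_i|>K_{i+1}\big)\le\frac1{12m}.
\]
Summing over $i$ gives $\tilde P(V_Q(t)>K_m)\le1/12$.

\textbf{(b) Existence of a stalled quorum:}
Define
\[
Y_Q\triangleq\ind{Q\in\cR,\ V_Q(t)\le K_m}I_Q(t)e^{V_Q(t)},
\]
and let $Z$ be the conditional mean of $Y_Q$ given $\eta$ and the seed and requirements of the write probe.
By Eq.~\eqref{eq:tilt} and (a), $\E Z\ge3/4-1/12=2/3$.
By (H1), $\E Z^2=\E[Y_QY_{Q'}]$.
If $Q\cap Q'\cap G$ is empty, then $V_{Q\cap Q'}(t)=0$, and so $Y_QY_{Q'}\le I_{Q\cup Q'}(t)e^{V_{Q\cup Q'}(t)}$.
The other case has probability at most $\beta$, and there $Y_QY_{Q'}\le e^{2K_m}$.
Thus $\E Z^2\le1+\beta e^{2K_m}$.

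If $Z>0$, then some read quorum is stalled at time $t$, and the write has not completed.
By (H3) and Cauchy--Schwarz,
\[
\frac14\ge P(Z>0)\ge\frac{(\E Z)^2}{\E Z^2}\ge\frac{4/9}{1+\beta e^{2K_m}}.
\]
Hence $1/\beta\le\frac97e^{2K_m}\le e^{3K_m}$.
For $i\ge1$ we have $K_i\ge K_1=12mtK\ge1$, and so $3K_{i+1}\le3K_ie^{K_i}\le e^{3K_i}$.
It follows that $1/\beta$ is at most the $m$-fold exponential of $3K_1$.
\end{proof}

\subsection{Tradeoff between read and write latency}
For shifted service, we can take $\theta=\sigma_w$ and draw $Q$ independently of the write.
For memoryless service, we use the speed of the reads.
A read that completes by time $t_r$ avoids a random fraction $e^{-t_r}$ of the servers.
We couple the requirements so that the servers fastest for the write lie in this avoided set.
The coupling is only a device of the proof, and leaves the law of each probe unchanged.
It does make the two adaptive probes dependent, and Proposition~\ref{prop:corr} shows that they nevertheless meet at few servers.

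\begin{thm}\label{thm:lower}
Every architecture with finite $T_r,T_w$ satisfies
\[
1+T_w\ge c\,(\sigma_w+e^{-4T_r})(\ls\rho_r-\ls\kappa),\qquad
1+T_r\ge c\,(\sigma_r+e^{-4T_w})(\ls\rho_w-\ls\kappa).
\]
\end{thm}
\begin{proof}
By symmetry, it suffices to prove the first inequality, and we may assume $\rho_r\ge1$.
Take two copies of the read probe and one write probe from Proposition~\ref{prop:basic}.
Let $Q,Q'$ be the sets finished by the read probes by time $t_r$.
Put
\[
p\triangleq e^{-t_r},\qquad
\theta_0\triangleq-\ln\Big(1-\frac p{16}\Big)\in\Big[\frac p{16},\frac p8\Big],\qquad
\theta\triangleq\begin{cases}\sigma_w,&\sigma_w\ge\theta_0,\\ \sigma_w+\theta_0,&\sigma_w<\theta_0.\end{cases}
\]
Then $\sigma_w+e^{-4T_r}\lesssim\theta\lesssim1$.
Let $t\triangleq t_w$, $m\triangleq\lceil2t/\theta\rceil$, and $t_i\triangleq it/m$.
For the write probe, let $G_i\triangleq\{x:u_x(t_i)\ge\theta/2\}$ and $G\triangleq G_m$.
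Since $t_{i+1}-t_i\le\theta/2$, property (H2) holds.
Property (H3) holds by Proposition~\ref{prop:basic}, and
\[
P(x\in Q)\le w_r,\qquad P(x\in G)\le2w_w/\theta .
\]
We now couple the probes so that (H1) holds and
\begin{equation}\label{eq:overlap}
P(x\in Q\cap G)\lesssim\frac{w_rw_w}{\theta^2},\qquad
P(x\in Q\cap Q'\cap G)\lesssim\frac{w_r^{3/2}w_w}{\theta^2}.
\end{equation}

\textbf{(a) The case $\sigma_w\ge\theta_0$:}
Run the three probes independently, with $\eta$ constant.
Then (H1) holds, and Eq.~\eqref{eq:overlap} follows from $w_r\lesssim1$ and $\theta\lesssim1$.

\textbf{(b) The case $\sigma_w<\theta_0$:}
Independently at each server, generate four bits.
Let $\xi_x$ be Bernoulli with mean $p$.
Obtain $\eta_x$ from $\xi_x$, and then $\zeta_x$ from $\eta_x$, by multiplying by independent Bernoulli variables with mean $1/4$.
Let $\xi'_x$ be a conditionally independent copy of $\xi_x$ given $\eta_x$.
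The pairs $(\xi_x,\eta_x)$ and $(\eta_x,\zeta_x)$ have correlation in $[0,1/2]$.
The bits $\xi_x,\xi'_x,\zeta_x$ are independent given the bit $\eta_x$, so their pairwise correlations are products of two such numbers.

Let $E_x,E'_x,E''_x$ be the exponential parts of the requirements of the two reads and the write.
Draw them independently given the bits, from the conditioned exponential laws for which
\[
\xi_x=\ind{E_x>t_r},\qquad\xi'_x=\ind{E'_x>t_r},\qquad\zeta_x=\ind{E''_x\le\theta_0}.
\]
Each probe then has its original law.
If $x\in Q$, then $\xi_x=0$ and hence $\eta_x=0$.
Given $\eta_x=0$, we have $\zeta_x=0$, and the write requirement at $x$ is distributed as $\theta+\Exp(1)$.
Thus (H1) holds with $\eta=(\eta_x)$.

All four bits have mean in $[\theta/4,1/2]$, since $\theta\le p/4$.
We have the following marked experiments.
Each read, with marks $\xi$ or $\xi'$, has revealment $O(w_r/\theta)$.
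The two reads together, with marks $\eta$, also have revealment $O(w_r/\theta)$.
The write, with marks $\zeta$, has revealment $O(w_w/\theta)$.
Applying Proposition~\ref{prop:corr} to a read and the write, and then to the two reads, gives
\[
P(x\in Q\cap G)\lesssim\frac{w_rw_w}{\theta^{3/2}},\qquad
P(x\in Q\cap Q')\lesssim\frac{w_r^2}{\theta}.
\]
Applying it to the pair of reads and the write gives
\[
P(x\in Q\cap Q'\cap G)\lesssim\frac{w_r^2w_w}{\theta^2}
+\sqrt{\frac{w_r}{\theta}\cdot\frac{w_w}{\theta}\cdot\frac{w_r^2}{\theta}\cdot\frac{w_w}{\theta}}
\lesssim\frac{w_r^{3/2}w_w}{\theta^2}.
\]
This proves Eq.~\eqref{eq:overlap}.

\textbf{(c) Conclusion:}
Since $nw_rw_w\lesssim\kappa$ and $\kappa\ge1$, Proposition~\ref{prop:stall} applies with $K=C\kappa/\theta^2$ and $\beta=K/\sqrt{\rho_r}$.
We have $t\lesssim m$ and $1/\theta\le m$, so both $K$ and $36mtK$ are $O(\kappa m^4)$.
From $\rho_r=(K/\beta)^2$ we obtain
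\[
\ls\rho_r\le m+\ls(C\kappa m^4)+C\le2m+\ls\kappa+C.
\]
Multiplying by $\theta$ and using $m\le2t/\theta+1$ gives $\theta(\ls\rho_r-\ls\kappa)\le4t+C\lesssim1+T_w$.
\end{proof}

\section{Hedged grid system}\label{sec:upper}
We now construct a matching architecture.
Fix $\varepsilon\in(0,1]$, and assume that
\begin{equation}\label{eq:regime}
\kappa\ge1+\varepsilon,\qquad\min\{\rho_r,\rho_w\}\ge(\ln n)^{60},\qquad n\ge n_0(\varepsilon,\bar\sigma),
\end{equation}
where $n_0$ is large enough.
Since $\kappa\le n$, we have $L\triangleq\ls n-\ls\kappa\ge0$.

\subsection{Scales and test sets}
Let $\gamma\triangleq(1+\varepsilon)^{1/8}$.
Choose a power of two $s_\ast\ge2^{10}$ such that $1-2/s_\ast\ge1/\gamma$ and, for all $s\ge s_\ast$,
\begin{equation}\label{eq:sstar}
\lfloor s^{1/4}\rfloor\ge\max\{6\log_2s,\ 12s^{1/8}\},\qquad 8e^{-\sqrt s/4}\le2^{-4s^{1/4}}.
\end{equation}
The construction has two parameters $\alpha_r,\alpha_w$, the fractions of servers that a read and a write may leave behind.
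For now, they are reciprocals of powers of two in the interval $[1/\ln n,1/s_\ast]$.

We define scales $s_0<s_1<\dots<s_J$, all powers of two, with $s_0\triangleq1$.
In the \emph{dense case} $\kappa<s_\ast^8$, let $s_1\triangleq s_\ast$.
In the \emph{sparse case} $\kappa\ge s_\ast^8$, let $s_1$ be the largest power of two not exceeding $\min\{\kappa,\ln n\}^{1/8}$, which is at least $s_\ast$.
Let $z_\ast$ be the least power of two that is at least $(\ln n)^3$, and call $\alpha_r^{-2},\alpha_w^{-2},z_\ast$ the landmarks.
For $j\ge1$, as long as $s_j<z_\ast$, let
\[
s_{j+1}\triangleq\min\big\{2^{\lfloor s_j^{1/4}\rfloor},\,z^6\big\},\qquad
\text{where $z$ is the least landmark greater than $s_j$}.
\]
We stop at the first $J$ with $s_J\ge z_\ast$.
Then $(\ln n)^3\le s_J\le64(\ln n)^{18}$, and for $1\le j<J$ and $\alpha\in\{\alpha_r,\alpha_w\}$,
\begin{equation}\label{eq:scales}
s_j^6\le s_{j+1}\le2^{s_j^{1/4}},\qquad\text{and}\qquad s_{j+1}\le\alpha^{-12}\ \text{ if }s_j<\alpha^{-2}.
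\end{equation}
The value $z^6$ is chosen at most three times, since each such step passes a landmark.
At every other step, $s_{j+1}^{1/8}\ge\exp(s_j^{1/8})$ by Eq.~\eqref{eq:sstar}.
In both cases $\ls(s_1^{1/8})\ge\ls\kappa-C$, and hence
\begin{equation}\label{eq:J}
J\le L+C .
\end{equation}

Let $n_r$ and $n_w$ be the largest multiples of $s_J^3$ not exceeding $2\sqrt\kappa\rho_r$ and $2\sqrt\kappa\rho_w$.
Arrange $n_rn_w\le n$ servers in $n_r$ rows and $n_w$ columns, and leave the rest idle.
By Eq.~\eqref{eq:regime}, $n_r\ge2\sqrt\kappa\rho_r/\gamma$.

For each $j$, partition the rows into consecutive \emph{$j$-blocks} of $s_j^3$ rows.
These partitions are nested.
For $j=1,\dots,J$ in turn, \emph{reserve} $s_j^2$ rows of each $j$-block for level $j$, avoiding rows already reserved and the first row of every $1$-block.
This is possible because the reserved fraction is at most $\sum_{j\ge1}1/s_j\le2/s_\ast$.
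The \emph{base rows} are all unreserved rows in the dense case, and the first rows of the $1$-blocks in the sparse case.
Their number $N_r$ is at least $n_r/\gamma$ and $n_r/\kappa^{3/8}$ respectively, so in both cases
\begin{equation}\label{eq:base}
N_r\ge2\gamma^2\rho_r .
\end{equation}

For $j\ge1$, label the rows of each $j$-block by the $s_j^3$ polynomials of degree at most two over the field $\mathbb F_{s_j}$.
Identify the rows of the block reserved for level $j$ with the points of $\mathbb F_{s_j}^2$.
The \emph{test set} $H_j(i)$ of row $i$ is the graph of its polynomial.
It consists of $s_j$ reserved rows, and the test sets of two distinct rows at the same level share at most two elements.
We also put $H_0(i)\triangleq\{i\}$.
Base columns and column test sets $H'_j(k)$ are defined in the same way, with the same scales.

\subsection{Read and write quorums}
A set $R$ is a read quorum if there is a base row $i$ with the following property.
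For every base column $k$, there is a level $j\in\{0,\dots,J\}$ such that
\begin{enumerate}[(R1)]
\item for every $l\ge j$, the set $R$ misses at most $\alpha_rs_l$ servers of $\{i\}\times H'_l(k)$, and
\item $R$ contains more than $\alpha_ws_j$ servers of $H_j(i)\times\{k\}$.
\end{enumerate}
Symmetrically, $W$ is a write quorum if there is a base column $k$ such that, for every base row $i$, some level $j'$ satisfies
\begin{enumerate}[(W1)]
\item for every $l\ge j'$, the set $W$ misses at most $\alpha_ws_l$ servers of $H_l(i)\times\{k\}$, and
\item $W$ contains more than $\alpha_rs_{j'}$ servers of $\{i\}\times H'_{j'}(k)$.
\end{enumerate}
A full base row is a read quorum, with $j=0$ for every column.

\begin{prop}\label{prop:intersect}
Every read quorum meets every write quorum.
\end{prop}
\begin{proof}
Let $i$ be the base row of $R$, and let $k$ be the base column of $W$.
Let $j$ be the level of $R$ at $k$, and let $j'$ be the level of $W$ at $i$.
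If $j\ge j'$, then (R2) and (W1) with $l=j$ give a common server in $H_j(i)\times\{k\}$.
Otherwise, (W2) and (R1) with $l=j'$ give one in $\{i\}\times H'_{j'}(k)$.
\end{proof}

\begin{rem}
The sparse samples in (R2) and (W2) never have to meet each other.
The sample taken at the larger scale meets the base row or column of the other request.
This is what allows both reads and writes to make short repair attempts.
\end{rem}

\subsection{Scheduling}
Every server gives half of its speed to reads and half to writes, so the two classes do not interact.
We describe the reads.
Writes are treated in the same way, with rows and columns and the subscripts $r,w$ exchanged.
We measure time in units of $2/\mu_r$.
A task then takes time $\sigma_r+\Exp(1)$, and reads arrive at rate $\Lambda\triangleq2\rho_r/(1+\sigma_r)$.
Let $\tau\triangleq\gamma(1+\sigma_r)$.

\subsubsection{Dispatch}
Reads are assigned to the base rows in round-robin order.
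At each multiple of $\tau$, each base row \emph{releases} its oldest waiting read, if it has one.

\subsubsection{Main phase}
A released read sends a task to every server of its base row.
These tasks are served first come first served, and are never dropped.
Given the arrival times, the queues at different servers are independent, and each receives at most one task per period $\tau$.
The sojourn time of a task is thus stochastically at most $\tau+\sup_{l\ge1}\sum_{h=1}^l(S_h-\tau)$, where the $S_h$ are independent task durations.
Since $\tau-\sigma_r\ge\gamma>1$, there is $\vartheta\in(0,1)$, depending only on $\varepsilon$, with
$\E e^{\vartheta(S_h-\tau)}\le e^{-\vartheta\gamma}/(1-\vartheta)<1$.
A union bound over $l$ gives
\begin{equation}\label{eq:tail}
P(\text{sojourn time}>y\mid\text{arrival times})\le Ce^{-\vartheta y}.
\end{equation}
We choose a deadline $D\lesssim1+\ln(1/\alpha_r)$ at which this bound is at most $\alpha_r^{51}$.

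Consider a read with base row $i$, at time $D$ after its release.
For a base column $k$, \emph{test $l$ passes} if at most $\alpha_rs_l$ servers of $\{i\}\times H'_l(k)$ are unfinished at that time.
The column is \emph{settled at level $0$} if tests $0,\dots,J$ all pass.
A column is \emph{open} until it is settled.

\subsubsection{Hedging phase}
The deadline is followed by $J$ consecutive windows.
Window $j$ has length $\sigma_r+d_j$, where
\[
d_j\triangleq16\big(\alpha_w+s_j^{-1/2}\big)\le1 .
\]
At the start of window $j$, the read sends tasks to $H_j(i)\times\{k\}$ for every open base column $k$.
A server that receives exactly one task serves it during the window, and a server that receives several serves none.
Unfinished tasks are dropped when the window ends.
Column $k$ is \emph{settled at level $j$} if tests $j,\dots,J$ passed and more than $\alpha_ws_j$ of these tasks finish.

Different levels use different rows, none of which is a base row.
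Windows have length at most $\tau$, so the level-$j$ windows of reads released at different instants do not overlap.
A hedge can therefore collide only with hedges of the same level, from reads released at the same instant.
A read whose base columns are all settled has finished a read quorum.

\subsection{Mean latency}
\begin{prop}\label{prop:open}
Condition on the arrival times.
Let $p_j$ be the supremum, over reads and base columns, of the probability that the column is open after level $j$.
Then $p_j\le s_{j+1}^{-4}$ for $1\le j<J$, and also for $j=0$ in the dense case.
Further, $p_J\le4e^{-\sqrt{s_J}/4}$.
\end{prop}
\begin{proof}
Write $\alpha=\alpha_r$.
We use induction on $j$.
A column $k$ can stay open for three reasons.

\textbf{(a) A test fails:}
Test $l$ fails with probability at most $s_l\alpha^{51}$ by the union bound, and at most $(e\alpha^{50})^{\alpha s_l}\le e^{-\alpha s_l}$ by the Chernoff bound.
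We use the first bound when $s_l<\alpha^{-2}$.
The scales are distinct powers of two, so these terms sum to at most $\alpha^{49}$.
For the other scales, $\alpha s_l\ge\sqrt{s_l}$.
Thus, for $j\ge1$, some test $l\ge j$ fails with probability at most
\[
\alpha^{49}\ind{s_j<\alpha^{-2}}+2e^{-\sqrt{s_j}} .
\]
Likewise, $p_0\le\alpha^{49}+2e^{-\sqrt{s_1}}$.
In the dense case $\alpha\le1/s_1$, and Eq.~\eqref{eq:sstar} gives $p_0\le s_1^{-4}$.

\textbf{(b) The block is crowded:}
Consider the reads released at the same instant as ours.
Call a row \emph{active} if it is the base row of such a read for which column $k$ is open after level $j-1$.
Call the $j$-block of our read \emph{crowded} if it has more than $s_j/4$ active rows.
In the sparse case with $j=1$, the block has one base row and is never crowded.
In all other cases, the mean number of active rows is at most $s_j^3p_{j-1}\le1/s_j$ by induction.

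Collisions at levels below $j$ take place within $(j-1)$-blocks.
The active rows of a $(j-1)$-block are thus determined by the requirements of tasks at servers in that block, and different blocks are independent.
Each has $s_{j-1}^3\le\sqrt{s_j}$ rows.
So crowding requires at least $\sqrt{s_j}/4$ independent events to occur, out of a family whose probabilities sum to at most $1/s_j$.
This has probability at most $s_j^{-\sqrt{s_j}/4}\le e^{-\sqrt{s_j}/4}$.

\textbf{(c) The hedge is slow:}
Suppose that our row is active and its block is not crowded.
Each other active row collides with it at no more than two servers, so at least $s_j/2$ of its tasks are served.
These tasks have received no earlier service.
Each finishes within the window, independently, with probability $1-e^{-d_j}\ge d_j/2$.
The mean number that finish is at least $4(\alpha_ws_j+\sqrt{s_j})$.
By the Chernoff bound, at most $\alpha_ws_j$ finish with probability at most $e^{-\sqrt{s_j}/2}$.

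Adding the three bounds, we get
\[
p_j\le\alpha^{49}\ind{s_j<\alpha^{-2}}+4e^{-\sqrt{s_j}/4}.
\]
For $j<J$, each term is at most $s_{j+1}^{-4}/2$, by Eq.~\eqref{eq:sstar} and Eq.~\eqref{eq:scales}.
For $j=J$, the first term vanishes since $s_J\ge(\ln n)^3\ge\alpha^{-2}$.
\end{proof}

\begin{thm}\label{thm:upper}
Assume Eq.~\eqref{eq:regime}.
For all $\alpha_r,\alpha_w\in(0,1]$, there is a hedged grid with
\[
T_r\lesssim1+\ln\frac1{\alpha_r}+(\sigma_r+\alpha_w)L,\qquad
T_w\lesssim1+\ln\frac1{\alpha_w}+(\sigma_w+\alpha_r)L .
\]
\end{thm}
\begin{proof}
Move each parameter to the nearest point of $[1/\ln n,1/s_\ast]$, and round it up to the reciprocal of a power of two.
Since $L\le\ln n$, this increases the claimed bounds by at most a constant factor.
By symmetry, it suffices to consider reads.

We first bound the wait for release.
Feed the reads of one base row to a single-server queue with constant service time $\tau$.
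By induction, the release time of each read is its start time in this queue, rounded up to a multiple of $\tau$.
The inter-arrival times are i.i.d., with variance $N_r/\Lambda^2$ and mean $N_r/\Lambda\ge\gamma\tau$, by Eq.~\eqref{eq:base}.
Kingman's inequality~\cite{Kingman} bounds the stationary mean wait of a $GI/GI/1$ queue by the sum of the inter-arrival and service variances, divided by twice the difference of their means.
The waits in an initially empty queue are stochastically smaller.
The mean wait for release is therefore at most
\[
\tau+\frac{N_r/\Lambda^2}{2(N_r/\Lambda-\tau)}\le\tau+\frac{\gamma}{2\Lambda(\gamma-1)}\lesssim1 .
\]

By Eq.~\eqref{eq:J}, the time from release to the end of the last window is
\[
D+\sum_{j=1}^J(\sigma_r+d_j)\lesssim1+\ln\frac1{\alpha_r}+(\sigma_r+\alpha_w)L .
\]
By Proposition~\ref{prop:open}, the read is still incomplete at that time with probability at most $4ne^{-(\ln n)^{3/2}/4}\le1/n$.
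In any case, it completes once its whole base row has finished.
By Eq.~\eqref{eq:tail} and a union bound, the time that this takes has second moment $O(\ln^2n)$.
By Cauchy--Schwarz, the exceptional event adds $O(n^{-1/2}\ln n)$ to the mean latency.
\end{proof}

\section{Optimal latency and redundancy}
\subsection{Matching bounds}
We can now solve Problem~\ref{prob:main} up to constants.

\begin{thm}\label{thm:main}
Assume Eq.~\eqref{eq:regime}, and let $L=\ls n-\ls\kappa$.
With constants depending only on $\varepsilon$ and $\bar\sigma$, the following hold.
\begin{enumerate}[(a)]
\item $T^\ast=\Theta\big(\ln(2+L)+(\sigma_r+\sigma_w)L\big)$.
\item For every architecture with finite latencies $T_r,T_w$, there is a hedged grid with read latency $O(1+T_r)$ and write latency $O(1+T_w)$.
\end{enumerate}
\end{thm}
\begin{proof}
Both loads exceed $\ln n$, so $\ls\rho_r$ and $\ls\rho_w$ are at least $\ls n-1$.
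Since the shifts are bounded, Theorem~\ref{thm:lower} gives
\begin{equation}\label{eq:region}
(\sigma_w+e^{-4T_r})L\lesssim1+T_w,\qquad(\sigma_r+e^{-4T_w})L\lesssim1+T_r
\end{equation}
for every architecture with finite latencies.
Part (b) follows from Theorem~\ref{thm:upper} with $\alpha_r=e^{-4T_r}$ and $\alpha_w=e^{-4T_w}$.

For part (a), let $T\triangleq T_r+T_w$, which is at least $\ln2$ by Proposition~\ref{prop:basic}.
By Eq.~\eqref{eq:region}, $(\sigma_r+\sigma_w)L\lesssim T$ and $L\lesssim Te^{4T}$.
The latter gives $\ln(2+L)\lesssim T$.
The matching upper bound is Theorem~\ref{thm:upper} with $\alpha_r=\alpha_w=1/(2+L)$.
\end{proof}

\begin{rem}
Consider memoryless service at fixed redundancy $\kappa>1$, with both loads of order $\sqrt n$.
The optimal sum of latencies is $\Theta(\ln\ls n)$.
Bounded read latency is also achievable, and the best write latency is then $\Theta(\ls n)$.
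With a fixed positive write shift, the write latency is $\Omega(\ls n)$ however slow the reads are.
\end{rem}

\textbf{Design principle}:
In the regime of Eq.~\eqref{eq:regime}, latency can stay bounded as the system grows if and only if $L$ stays bounded.
No constant redundancy is enough, but redundancy equal to any fixed iterate of the logarithm of $n$ is.

\subsection{Rounds needed to find a live quorum}
We finally return to the setting of~\cite{NWieder,NN}.
There is a single family $\cR=\cW$ of pairwise intersecting quorums, and each server fails independently with probability $f$.
A \emph{search} queries a set of servers in each round, and learns which of them are alive.
It succeeds if the live queried servers contain a quorum.
Its \emph{load} is the largest probability with which any one server is queried.
Load $O(n^{-1/2})$ implies $O(\sqrt n)$ expected queries.
It is the best possible order at constant success probability, since two independent successful searches must query a common server.

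\begin{thm}\label{thm:rounds}
Fix $f\in(0,1/2)$.
\begin{enumerate}[(a)]
\item There is a quorum system with a search of load $O(n^{-1/2})$ that succeeds with probability $1-o(1)$ in $\ls n+O(1)$ rounds.
\item For any fixed $C_0$ and any quorum system, a search of load at most $C_0n^{-1/2}$ that succeeds with probability at least $3/4$ in $m$ rounds has $m\ge(1-o(1))\ls n$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Use the scales of the dense case, with $\varepsilon=1$ and $\alpha_r=\alpha_w=1/s_\ast$.
Group the servers into committees of a constant odd size, and call a committee alive if a majority of its members are.
Choose the size so that a committee is dead with probability at most $s_\ast^{-51}$.
Arrange the committees in the largest square grid whose side is a multiple of $s_J^3$.
A quorum consists of a majority of each committee in the union of a read quorum and a write quorum.
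Any two quorums meet, by Proposition~\ref{prop:intersect}.

To find a read quorum, query a uniformly random base row $i$.
Then, for $j=1,\dots,J$, use one round to query $H_j(i)\times\{k\}$ for all open base columns $k$.
The proof of Proposition~\ref{prop:open} applies, with alive in place of finished.
Indeed, there are no collisions, and a committee is dead with probability at most $\alpha_r^{51}\le1-d_j/2$.
The search thus succeeds with probability $1-o(1)$ in $J+1\le\ls n+O(1)$ rounds.

A committee in a base row is queried with probability $1/N_r=O(n^{-1/2})$.
A row reserved for level $j$ lies in $s_j^2$ test sets, so each of its committees is queried with probability at most $s_j^2p_{j-1}/N_r\le1/N_r$.
We search for a write quorum in parallel in the same way, and add the loads and the failure probabilities.

(b) We may assume that no server is queried twice.
Give the servers independent $\Exp(1)$ requirements, and call $x$ alive if $S_x\le\ln(1/f)$.
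The search is then a probe in which each round lasts $\ln(1/f)$, and a query is one round of service.
Let $Q,Q'$ be the live queried sets in two further independent runs.
Apply Proposition~\ref{prop:stall} with $\theta=0$, constant $\eta$, and $t_i=i\ln(1/f)$.
Let $G_i$ be the set queried in the first $i+1$ rounds, and let $G=G_{m-1}$.
We can take $K=\max\{2,C_0^2\}$ and $\beta=C_0^3/\sqrt n$.
This gives $\ls n\le m+\ls m+O(1)$, and the result follows.
\end{proof}

\section{Conclusion and Future Directions}
We determined the latency-redundancy tradeoff of quorum-based read-write systems up to constant factors.
The result holds for Poisson arrivals, independent exponential or shifted exponential service, redundancy bounded away from one, and loads of at least $(\ln n)^{60}$.
In this regime, the logarithmic latency of fork-join replication is avoidable, but bounded latency at constant redundancy is impossible.

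The results are asymptotic.
We made no attempt to optimize the constants or the exponent $60$, and the construction as given is not meant for small clusters.
The leading constant of $T^\ast$ remains open, as does the transition between Proposition~\ref{prop:rare} and Theorem~\ref{thm:main} when one load is close to $\ln n$.
It would also be useful to know how the tradeoff changes when service times are heavy-tailed or correlated, and when a small fraction of reads may return stale data.

\end{document}
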